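# Deterministic Online Dimension Reduction: Preserving Inner Products and Pairwise Distances against an Adaptive Adversary

Claude

*Autonomous unpublished manuscript*

## Abstract

A random projection preserves the geometry of $n$ vectors in $O(\log n)$ dimensions, provided that the vectors do not depend on the projection. We ask what remains true when each image must be published at once and the next vector may depend on all the published images. We prove three theorems. (1) A map fixed in advance, even a secret nonlinear one, needs $\Omega(n)$ dimensions. (2) A deterministic rule that remembers its earlier inputs preserves all inner products of unit vectors within $\varepsilon$ in $(\varepsilon^{-1}\log n)^{O(1/\sqrt\varepsilon)}$ dimensions. (3) For every fixed $\alpha<1$ and $\varepsilon>0$, such a rule can preserve the $\alpha$-th powers of all pairwise distances within a factor $1\pm\varepsilon$ in polylogarithmic dimension, with no assumption on the range of the distances. The main tool is a nonlinear truncation whose error on a pair of points is a small fraction of the energy that it removes from them.

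## 1. Introduction: A review of random projections

We begin by recalling how random projections work and where they use independence. Throughout, $H$ is an infinite-dimensional real Hilbert space, $|\cdot|$ is the Euclidean norm, $\log$ is to base 2, and $c,C$ are positive absolute constants.

Let $G$ be a linear map from a finite-dimensional subspace of $H$ to $\mathbb R^m$ with independent $N(0,1/m)$ entries. Fix $w,w'$ in this subspace and $b\in\mathbb R^m$, all of norm at most 3. For $0<\gamma<1$, the standard Gaussian tail bounds give

$$
\Pr\big(|\langle Gw,Gw'\rangle-\langle w,w'\rangle|>\gamma\big)\le 4e^{-c\gamma^2m},
\qquad
\Pr\big(|\langle Gw,b\rangle|>\gamma\big)\le 2e^{-c\gamma^2m}. \tag{1}
$$

Now fix $x_1,\dots,x_n$ in the unit ball and put $y_t=Gx_t$. A union bound shows that $m=O(\varepsilon^{-2}\log n)$ suffices for

$$
|\langle y_s,y_t\rangle-\langle x_s,x_t\rangle|\le\varepsilon\qquad(1\le s\le t\le n). \tag{2}
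$$

This is the inner-product form of the Johnson–Lindenstrauss lemma [1].

The argument fails if the inputs react to the outputs. Anyone who has seen the images of $m+1$ linearly independent vectors can submit a unit vector in the kernel of $G$.

An **online embedding** is a rule that chooses $y_t\in\mathbb R^m$ from $x_1,\dots,x_t$ alone and never revises it. The number $n$ is known in advance. A deterministic online embedding that works for every input sequence works in particular against every adaptive adversary. Gram–Schmidt orthogonalization gives one with $m=n$. Our question is whether polylogarithmic dimension is possible. We place no restriction on the time or memory used by the rule.

Several lines of work come close to this question.

- When all points are given in advance, the optimal dimension is known [2, 3, 4], and the lemma can be derandomized [5].
- Online embeddings of metric spaces were studied by Indyk, Magen, Sidiropoulos and Zouzias [6] and by Newman and Rabinovich [7].
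- Hardt and Woodruff [8] showed that linear sketches fail under adaptive queries even when only norm estimates are revealed.
- Terminal embeddings [9, 10] preserve the distances from arbitrary new points to a fixed data set, but not the distances among the new points.
- The closest results are the outer extension theorems of Mahabadi, Makarychev, Makarychev and Razenshteyn [9]. They add a batch of points at the price of tripling the distortion, or one point at the price of turning an error $\varepsilon$ into $O(\sqrt\varepsilon)$. Neither step can be repeated $n$ times.

For small fixed $\varepsilon$, we know of no earlier bound on $m$ that is sublinear in $n$.

## 2. Memoryless versus history-dependent embeddings: two theorems and their proofs

Call an embedding *memoryless* if $y_t=F(x_t)$ for a single map $F$, which may be drawn at random and kept secret. The two theorems of this section contrast such embeddings with those that use the history. The first says that nonlinearity alone is no defence against adaptivity. The second says that with memory, polylogarithmic dimension suffices.

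**Theorem 1.** *For every $m\ge1$ there is a randomized adaptive adversary that submits at most $Cm$ unit vectors and has the following property. For every Borel map $F:H\to\mathbb R^m$, with probability at least $0.99$, the images $y_t=F(x_t)$ violate (2) with $\varepsilon=1/400$.*

**Proof.** Put $\varepsilon=1/400$, $N=\max(2m,8/\varepsilon^2)$ and $q=N/\varepsilon$, and work in $\mathbb R^N\subset H$. Write $\hat g=g/|g|$. Let $f(g)=F(\hat g)$ if $|F(\hat g)|\le2$, and $f(g)=0$ otherwise.

The adversary draws independent standard Gaussian vectors $g_1,\dots,g_q,g,\tilde g$. It submits $\hat g_1,\dots,\hat g_q$ and computes

$$
\widehat G=\frac1q\sum_{i=1}^q f(g_i)g_i^{\mathsf T}.
$$

Let $\Pi$ be the orthogonal projection onto the row space of $\widehat G$. The adversary then submits the normalizations of

$$
g,\qquad \tilde g,\qquad g'=\tfrac12(g+\sqrt3\,\tilde g),\qquad g''=\Pi g+(I-\Pi)\tilde g .
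$$

Given $\widehat G$, each of these four vectors is standard Gaussian. We show that this attack produces a violation with probability at least $\varepsilon$. The theorem then follows by repeating it independently 2000 times.

Suppose the probability is smaller than $\varepsilon$. Let $a,b$ be any two of the four vectors, possibly equal. The quantity $|\langle f(a),f(b)\rangle-\langle\hat a,\hat b\rangle|$ is always at most 5, and it is at most $\varepsilon$ when there is no violation. Also

$$
\mathbb E|\hat a-a/\sqrt N|^2\le \mathbb E(1-|a|^2/N)^2=2/N .
$$

With $\kappa=7\varepsilon$, we obtain

$$
\big|\mathbb E\langle f(a),f(b)\rangle-\mathbb E\langle a,b\rangle/N\big|\le 6\varepsilon+2\sqrt{2/N}\le\kappa. \tag{3}
$$

Let $w_i$ be the squared $L^2$ norm of the degree-$i$ part of the Hermite expansion of $f$. Applying (3) to $(g,g)$, $(g,\tilde g)$ and $(g,g')$ gives

$$
\Big|\sum_i w_i-1\Big|\le\kappa,\qquad w_0\le\kappa,\qquad \sum_i2^{-i}w_i\ge\tfrac12-\kappa .
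$$

Since $\sum_i2^{-i}w_i\le\frac12\sum_iw_i+\frac12w_0-\frac14\sum_{i\ge2}w_i$, it follows that $\sum_{i\ge2}w_i\le8\kappa$.

The degree-one part of $f$ is $g\mapsto Gg$, where $G=\mathbb E f(g)g^{\mathsf T}$. We have $\mathbb E\|\widehat G-G\|_F^2\le4N/q\le\kappa$. By orthogonality,

$$
\mathbb E|f(g)-\widehat Gg|^2=\mathbb E|f(g'')-\widehat Gg''|^2\le10\kappa .
$$

When two points are replaced by reconstructions, their distance shrinks by at most the sum of the two reconstruction errors. (This consequence of the triangle inequality is stated for PCA in [11, Theorem 3].) Here the reconstructions $\widehat Gg$ and $\widehat Gg''$ coincide, so $\mathbb E|f(g)-f(g'')|^2\le40\kappa$.

On the other hand, $\mathbb E\langle g,g''\rangle\le m\le N/2$, so (3) gives $\mathbb E|f(g)-f(g'')|^2\ge1-4\kappa$. This is a contradiction, because $44\kappa<1$. ∎

The attack works because an accurate fixed map is almost linear on typical inputs, and its linear part can be learned. To defeat it, we will apply each projection only to vectors from a short list that is fixed before the projection is chosen.

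The following lemma makes this possible. Given a set $A$ of earlier vectors, it splits any vector into a left, a middle and a right part. The left part accounts for all inner products with $A$, and the left and middle parts come from a short list.

**Lemma 1.** *Let $0<\eta\le\theta\le1/8$. There are a number $\rho\in[\eta^{C/\sqrt\theta},1]$ and a positive integer $K\le\eta^{-C/\sqrt\theta}$, depending only on $\theta$ and $\eta$, with the following property. Let $A$ be a nonempty set of at most $n$ vectors in $\mathbb B=\{z\in H:|z|\le2\}$. Then there are maps $L,M,R:\mathbb B\to H$ such that, with*

$$
e(z)=(1+\eta)|z|^2-|Lz|^2-|Rz|^2,
$$

*the following hold for all $z,z'\in\mathbb B$.*

*(a) $e(z)\ge0$, and*

$$
\big|\langle Lz,Lz'\rangle+\langle Mz,Mz'\rangle+\langle Rz,Rz'\rangle-\langle z,z'\rangle\big|\le\theta\,\big(e(z)+e(z')\big).
$$

*(b) $|\langle Lz-z,a\rangle|\le\eta$ for every $a\in A$.*

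*(c) If $|z|\le\rho$, then $Lz=Mz=0$ and $Rz=z$.*

*(d) The pair $(Lz,Mz)$ takes at most $(2n+1)^{2K}$ values.*

The proof cuts $z$ into layers and rotates them slowly against one another. This device goes back to Kalton and Peck [12] and to the commutator estimates of real interpolation [13]. A related spiral appears in [9]. What matters here is that the error in (a) is controlled by $e(z)$, which can be far smaller than $|z|^2$.

**Proof.** Set

$$
\lambda=\frac{\sqrt\theta}{40},\qquad h=\Big\lceil\frac{\ln(1/\eta)}{\lambda}\Big\rceil,\qquad \tau_j=2^{-j}\frac\eta6,\qquad \rho=\tau_{2h}.
$$

*Step 1: layers.* Put $\|w\|_*=\max_{a\in A}|\langle w,a\rangle|$. For $0\le j<2h$, let $r_j$ be the point nearest to $z$ in the closed symmetric convex set $\{w:\|w\|_*\le\tau_j\}$. Put $p_j=z-r_j$ and $D_j=\langle p_j,r_j\rangle$. Every $w$ in this set satisfies $\langle p_j,w\rangle\le D_j$. Hence

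$$
|\langle p_j,w\rangle|\le\frac{D_j}{\tau_j}\|w\|_*\quad(w\in H),\qquad 0\le D_j\le\frac{|z|^2}4\le1. \tag{4}
$$

Define the layers of $z$ by

$$
z^0=p_0,\qquad z^j=p_j-p_{j-1}=r_{j-1}-r_j\quad(0<j<2h),\qquad z^{2h}=r_{2h-1}.
$$

They sum to $z$, and $\|z^j\|_*\le3\tau_j$ for $j\ge1$. Put $\mu_j(z)=\langle z^j,z\rangle$, so that $\sum_j\mu_j=|z|^2$. Directly from the definitions, $\mu_0\ge D_0$ and $\mu_{2h}\ge0$.

For $0<j<2h$, put $P=\langle p_{j-1},r_j\rangle$ and $Q=\langle p_j,r_{j-1}\rangle$. By (4), $P\le D_{j-1}/2$ and $Q\le2D_j$. Moreover,

$$
0\le|z^j|^2=P+Q-D_{j-1}-D_j,\qquad \mu_j=Q-P.
$$

These relations give $D_{j-1}\le2D_j$ and $\mu_j\ge D_{j-1}+D_j-2P\ge D_j$.

Thus every $\mu_j$ is nonnegative, and (4) yields $|\langle z^j,w\rangle|\le2(\mu_j/\tau_j)\|w\|_*$ for $j<2h$. Taking $w$ to be a layer of any other vector $z'$, we get

$$
|\langle z^j,z'^k\rangle|\le6\cdot2^{j-k}\mu_j(z)\qquad(j<k). \tag{5}
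$$

*Step 2: rotation.* For $0\le j\le2h$, let

$$
\omega_j=\exp(-\lambda|j-h|),\qquad \varphi_j=\frac\pi2\cdot\frac{\omega_j-\omega_0}{1-\omega_0},
$$

and define unit vectors in $\mathbb R^3$ by

$$
u_j=(u_j^L,u_j^M,u_j^R)=
\begin{cases}(\cos\varphi_j,\ \sin\varphi_j,\ 0),&j\le h,\\ (0,\ \sin\varphi_j,\ \cos\varphi_j),&j\ge h.\end{cases}
$$

They move from $(1,0,0)$ through $(0,1,0)$ to $(0,0,1)$. We have $\omega_0\le\eta\le1/8$. Since $\sin\varphi\ge2\varphi/\pi$ on $[0,\pi/2]$, we also have $\omega_j\le u_j^M+\omega_0$.

Consecutive vectors satisfy $|u_{i+1}-u_i|\le2\lambda\max(\omega_i,\omega_{i+1})$. Therefore $|u_{j+l}-u_j|\le2\lambda l\exp(\lambda l)\,\omega_j$. As $\lambda\le1/20$,

$$
\sum_{k>j}2^{j-k}|u_j-u_k|^2\le4\lambda^2\omega_j^2\sum_{l\ge1}l^2\Big(\frac{\exp(2\lambda)}2\Big)^l\le40\lambda^2\omega_j^2\le80\lambda^2\big((u_j^M)^2+\omega_0^2\big). \tag{6}
$$

Define

$$
Tz=(L^\circ z,M^\circ z,Rz)=\sum_ju_j\otimes z^j,\qquad \Theta(z)=\sum_j(u_j^M)^2\mu_j(z)+\omega_0^2|z|^2 .
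$$

For arbitrary vectors $\tilde u_j$, there is the identity

$$
\Big\langle\sum_j\tilde u_j\otimes z^j,\sum_k\tilde u_k\otimes z'^k\Big\rangle
=\frac12\sum_j|\tilde u_j|^2\big(\langle z^j,z'\rangle+\langle z,z'^j\rangle\big)-\frac12\sum_{j,k}|\tilde u_j-\tilde u_k|^2\langle z^j,z'^k\rangle .
$$

Suppose $|\tilde u_j-\tilde u_k|\le|u_j-u_k|$ for all $j,k$. Apply (5) and (6) to the terms with $j<k$, and symmetrically to those with $j>k$. The last term of the identity then has absolute value at most

$$
240\lambda^2\big(\Theta(z)+\Theta(z')\big)\le\tfrac\theta6\big(\Theta(z)+\Theta(z')\big).
$$

The choice $\tilde u_j=u_j$ gives

$$
|\langle Tz,Tz'\rangle-\langle z,z'\rangle|\le\tfrac\theta6\big(\Theta(z)+\Theta(z')\big). \tag{7}
$$

The choice $\tilde u_j=(u_j^L,u_j^R)$, with $z'=z$, gives

$$
|L^\circ z|^2+|Rz|^2\le(1+\omega_0^2)|z|^2-\big(1-\tfrac\theta3\big)\Theta(z)\le\big(1+\tfrac\eta8\big)|z|^2-\tfrac12\Theta(z). \tag{8}
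$$

Since $\Theta(z)\le2|z|^2$, (7) also shows that $|Tz|\le2|z|$. For $a\in A$,

$$
|\langle L^\circ z-z,a\rangle|\le\sum_{j\ge1}3\tau_j\le\eta/2. \tag{9}
$$

Finally, if $|z|\le\rho$, then $\|z\|_*\le2\rho=\tau_{2h-1}$. In that case every $r_j$ equals $z$, and $Tz=(0,0,z)$.

*Step 3: rounding.* By (4) and the separation theorem, each $p_j$ lies in $(2\rho)^{-1}\operatorname{conv}(\pm A)$. Summation by parts gives

$$
L^\circ z=\sum_{j<2h}(u_j^L-u_{j+1}^L)p_j,\qquad M^\circ z=\sum_{j<2h}(u_j^M-u_{j+1}^M)p_j .
$$

In each sum, the absolute values of the coefficients add up to at most 2. So both vectors lie in $\rho^{-1}\operatorname{conv}(\pm A)$.

We now use Maurey's sampling argument [14]. A point of $\operatorname{conv}(\pm A)$ is the mean of a distribution on $\pm A$, and the average of $K$ independent samples has mean squared error at most $4/K$. Put $\xi=\theta\eta/100$ and $K=\lceil16/(\xi^2\rho^4)\rceil$. Then each of $L^\circ z$ and $M^\circ z$ is within $\xi\rho/2$ of $\rho^{-1}$ times an average of $K$ elements of $\pm A$.

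For $|z|>\rho$, let $Lz$ and $Mz$ be such approximations. For $|z|\le\rho$, let them be zero. This gives (c) and (d), and the triple $(Lz,Mz,Rz)$ is always within $\xi|z|$ of $Tz$. Property (b) follows from (9).

Rounding changes $|L^\circ z|^2$ by at most $5\xi|z|^2$, so (8) gives

$$
e(z)\ge\tfrac12\big(\Theta(z)+\eta|z|^2\big).
$$

It changes $\langle Tz,Tz'\rangle$ by at most $5\xi|z||z'|\le\frac{\theta\eta}{40}(|z|^2+|z'|^2)$. Together with (7), these two bounds prove (a). The bounds on $\rho$ and $K$ follow from their definitions. ∎

We can now state the main theorem.

**Theorem 2.** *For $n\ge4$ and $0<\varepsilon\le1/2$, there is a deterministic online embedding into $\mathbb R^m$, with*

$$
m\le\Big(\frac{\log n}{\varepsilon}\Big)^{C/\sqrt\varepsilon},
$$

*that satisfies (2) for every sequence $x_1,\dots,x_n$ in the unit ball of $H$.*

**Proof.** We may assume $n=2^\ell$. Use Lemma 1 with $\theta=\varepsilon/8$ and $\eta=\varepsilon/(8\ell)$.

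*Step 1: routing.* Arrange the dyadic subintervals of $\{1,\dots,n\}$ in a binary tree. An internal node $v$ has an earlier half $v^-$, a later half $v^+$, and a midpoint $c(v)=\max v^-$.

For each time $t$, we define a vector $z_v(t)$ at every node and a deposit $w_v(t)$ at every internal node. At the root, $z_v(t)=x_t$. Going down the tree, put

$$
\big(z_{v^-}(t),\,w_v(t),\,z_{v^+}(t)\big)=
\begin{cases}
\big(z_v(t),\,0,\,0\big),&t\le c(v),\\
\big(L_vz_v(t),\,M_vz_v(t),\,R_vz_v(t)\big),&t>c(v).
\end{cases} \tag{10}
$$

Here $L_v,M_v,R_v$ are the maps of Lemma 1 for the set $A_v=\{z_v(s):s\in v^-\}$. They are fixed at time $c(v)$, so (10) depends only on $x_1,\dots,x_t$.

Put

$$
e_v(t)=(1+\eta)|z_v(t)|^2-|z_{v^-}(t)|^2-|z_{v^+}(t)|^2 .
$$

This is nonnegative in both cases of (10). Let $E_i(t)$ be the sum of $|z_v(t)|^2$ over the nodes at depth $i$. Induction on time and depth gives

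$$
E_i(t)\le(1+\eta)^i\le2. \tag{11}
$$

In particular, all the $z_v(t)$ lie in $\mathbb B$, so the construction is well defined. Telescoping gives

$$
\sum_ve_v(t)=\sum_{i<\ell}\big((1+\eta)E_i(t)-E_{i+1}(t)\big)\le1+2\eta\ell\le2. \tag{12}
$$

We also have $z_v(t)=0$ whenever $t<\min v$. Indeed, the smallest node containing both $t$ and $v$ sends zero to its later half, and zero remains zero by Lemma 1(c).

*Step 2: accuracy.* Every $i<n$ is the midpoint of exactly one internal node $v(i)$. Define blocks in $H\oplus H$ by

$$
W_i(t)=\big(w_{v(i)}(t),\,z_{\{i\}}(t)\big)\quad(i<n),\qquad W_n(t)=\big(0,\,z_{\{n\}}(t)\big).
$$

Then $W_i(t)=0$ for $i>t$.

Fix $s\le t$. The difference $\sum_i\langle W_i(s),W_i(t)\rangle-\langle x_s,x_t\rangle$ is the sum, over all internal nodes $v$, of

$$
\langle z_{v^-}(s),z_{v^-}(t)\rangle+\langle w_v(s),w_v(t)\rangle+\langle z_{v^+}(s),z_{v^+}(t)\rangle-\langle z_v(s),z_v(t)\rangle .
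$$

There are three cases.

- If $t\le c(v)$, this term is zero.
- If $s\le c(v)<t$, it equals $\langle z_v(s),L_vz_v(t)-z_v(t)\rangle$. This vanishes unless $s\in v^-$, which holds for at most $\ell$ nodes. For those nodes, Lemma 1(b) bounds its absolute value by $\eta$.
- If $c(v)<s$, Lemma 1(a) bounds its absolute value by $\theta(e_v(s)+e_v(t))$.

By (12), therefore,

$$
\Big|\sum_i\langle W_i(s),W_i(t)\rangle-\langle x_s,x_t\rangle\Big|\le\eta\ell+4\theta=\tfrac58\varepsilon. \tag{13}
$$

In particular, every block has norm at most 2.

*Step 3: few blocks are nonzero.* Fix $t$, and call an internal node *heavy* if $|z_v(t)|>\rho$. By (11), there are at most $2\ell/\rho^2$ heavy nodes.

By (10) and Lemma 1(c), any other internal node has zero deposit and passes a nonzero vector to at most one child. So the nodes with nonzero vectors form a subtree that branches only at heavy nodes. This subtree has at most $1+2\ell/\rho^2$ leaves. Counting leaves and deposits, at most $B=5\ell/\rho^2$ of the blocks $W_i(t)$ are nonzero.

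*Step 4: each block has few possible values.* Fix $i<n$ and write $v=v(i)$. Let $v_1\supset\dots\supset v_r$ be the internal nodes contained in $v^-$ whose last element is $i$. There are none if $v^-=\{i\}$. All their midpoints are smaller than $i$. For every $t>i$, (10) gives

$$
W_i(t)=\big(M_vz,\ R_{v_r}\circ\dots\circ R_{v_1}(L_vz)\big),\qquad z=z_v(t).
$$

Thus $W_i(t)$ is a function of the pair $(L_vz,M_vz)$. Both this function and the possible values of the pair are known as soon as $x_i$ has arrived.

By Lemma 1(d), at time $i$ we can therefore form a list $\mathcal W_i$ of at most $(2n+1)^{2K}+1$ vectors of norm at most 2. This list contains $W_i(t)$ for every $t\ge i$, whatever the later inputs may be. For $i=n$, the list consists of $W_n(n)$ alone.

*Step 5: the output.* Put $\gamma=\varepsilon/(4B^2)$. At time $i$, choose a linear map $G_i:\operatorname{span}\mathcal W_i\to\mathbb R^m$ such that

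$$
\begin{aligned}
|\langle G_iw,G_iw'\rangle-\langle w,w'\rangle|&\le\gamma&&(w,w'\in\mathcal W_i),\\
|\langle G_iw,G_jw'\rangle|&\le\gamma&&(w\in\mathcal W_i,\ w'\in\mathcal W_j,\ j<i).
\end{aligned} \tag{14}
$$

The earlier vectors $G_jw'$ are already fixed and have norm at most 3. There are $n^{O(K)}$ conditions in (14). By (1), a Gaussian map satisfies all of them with positive probability once $m=\lceil C\gamma^{-2}K\log n\rceil$. So a suitable $G_i$ always exists, and we select one by a fixed rule. The output at time $t$ is

$$
y_t=\sum_{i\le t}G_iW_i(t).
$$

By Step 3 and (14), $\langle y_s,y_t\rangle$ differs from $\sum_i\langle W_i(s),W_i(t)\rangle$ by at most $B^2\gamma=\varepsilon/4$. Together with (13), this proves (2). The bounds on $\rho$ and $K$ give the stated dimension. ∎

Some comments may clarify the construction. The adversary is free to learn every $G_i$ and its kernel. This does not help, because $G_i$ is only ever applied to members of $\mathcal W_i$.

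Errors do not pile up along the tree because each error is charged to energy that leaves the tree at that node. Only the small slack $\eta$ is paid at every level. Dyadic grouping of arrivals is the classical method of Bentley and Saxe [15], and the accounting resembles target charging in differential privacy [16].

If the vectors arrive in $T\ge4$ batches, one can place a whole batch at each leaf. The same proof then gives $m\le(\varepsilon^{-1}\log T)^{C/\sqrt\varepsilon}\log n$.

## 3. Connections between additive errors and relative errors in pairwise distances

An additive guarantee says little about points that are very close together. In this section we convert Theorem 2 into a relative guarantee for all pairs, with no bound on the ratio of the largest to the smallest distance. The embedding reproduces a fixed power of each distance.

The plan is to run Theorem 2 at every scale and superpose the results. The superposition is Assouad's [17], in the Gaussian-kernel form used for offline dimension reduction by Gottlieb and Krauthgamer [18]. It requires a Lipschitz map at each scale, and Theorem 2 does not supply one. We first show that the Lipschitz property can be restored online.

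We use Kirszbraun's theorem [19]: a 1-Lipschitz map from any subset of a Hilbert space into a Hilbert space has a 1-Lipschitz extension to the whole space.

**Lemma 2.** *Let $\delta>0$. Suppose that pairs $(p_t,q_t)\in H\times\mathbb R^m$ arrive online and satisfy $|q_s-q_t|\le|p_s-p_t|+\delta$ for all $s,t$. Then vectors $f_t\in\mathbb R^m$ can be chosen online and deterministically so that, for all $s,t$,*

$$
|f_s-f_t|\le5|p_s-p_t|,\qquad|f_t-q_t|\le3\delta .
$$

**Proof.** Let

$$
Y_t=\{(p,q):|q-q_s|\le|p-p_s|+\delta\text{ for all }s\le t\}.
$$

These sets decrease with $t$, and $(p_t,q_t)\in Y_t$. Along with the Lipschitz condition, we maintain

$$
|f_s-q|^2\le25|p_s-p|^2+8\delta^2\qquad\text{for all }(p,q)\in Y_s. \tag{15}
$$

At time $t$, let $Z=\{(p,q)\in Y_t:|p-p_t|\le\delta\}$. Each $(p,q)\in Z$ satisfies $|q-q_t|\le2\delta$. Define a map on a subset of $H\oplus\ell_2(Z)$ by

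$$
(5p_s,0)\mapsto f_s\quad(s<t),\qquad \big(5p,\sqrt8\,\delta\,\mathbf e_{(p,q)}\big)\mapsto q\quad((p,q)\in Z),
$$

where the $\mathbf e_{(p,q)}$ are the standard basis vectors of $\ell_2(Z)$.

This map is 1-Lipschitz. For two points of the first kind, this is the inductive Lipschitz condition. For one point of each kind, it is (15), since $Z\subset Y_s$. Two distinct points of the second kind are at distance at least $4\delta$, while their images are at distance at most $4\delta$.

Let $f_t$ be the value of a Kirszbraun extension at $(5p_t,0)$. The Lipschitz condition persists, and (15) holds for $s=t$ and $(p,q)\in Z$. In particular, $|f_t-q_t|\le\sqrt8\,\delta\le3\delta$. For $(p,q)\in Y_t\setminus Z$,

$$
|f_t-q|\le3\delta+|p-p_t|+\delta\le5|p-p_t| .
$$

Hence (15) holds on all of $Y_t$. ∎

**Theorem 3.** *For $0<\alpha<1$ and $0<\varepsilon<1$, there is a constant $C_{\alpha,\varepsilon}$ with the following property. For every $n\ge4$ there is a deterministic online embedding into at most $(\log n)^{C_{\alpha,\varepsilon}}$ dimensions such that, for every sequence $x_1,\dots,x_n\in H$ and all $s,t$,*

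$$
(1-\varepsilon)|x_s-x_t|^\alpha\le|y_s-y_t|\le(1+\varepsilon)|x_s-x_t|^\alpha .
$$

**Proof.** Define

$$
\chi(u)=2e^{2\alpha u}\big(1-\exp(-e^{-2u})\big),\qquad I=\int_{\mathbb R}\chi(u)\,du .
$$

We have $\chi(u)\le2\min(e^{2\alpha u},e^{-2(1-\alpha)u})$. The inequality $ve^{-v}\le1-e^{-v}$ gives $|\chi'|\le2\chi$. A Riemann sum for $\chi$ with step $h$ therefore differs from $I$ by at most $h\int|\chi'|\le2hI$. With $h=\varepsilon/6$ and $\beta=\sqrt{h/I}$, we obtain

$$
\bigg|\beta\Big(\sum_{j\in\mathbb Z}\chi(jh-a)\Big)^{1/2}-1\bigg|\le\frac\varepsilon3\qquad(a\in\mathbb R). \tag{16}
$$

For a positive integer $P$, let $J(a)$ be a set of $P$ consecutive integers nearest to $a/h$. Since $\chi$ decays exponentially in both directions, we can choose first $P$ and then $\delta\in(0,1)$, depending only on $\alpha$ and $\varepsilon$, so that

$$
6\beta\sum_{j\notin J(a)}\sqrt{\chi(jh-a)}\le\frac\varepsilon3\quad(a\in\mathbb R),\qquad 7\delta\beta\sqrt P\,e^{Ph}\le\frac\varepsilon3. \tag{17}
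$$

For each $j\in\mathbb Z$, put $\sigma_j=e^{jh}$. The Gaussian kernel is positive definite, so a fixed feature map sends $x_t$ to a unit vector $p_t^j$ in a Hilbert space, with

$$
\langle p_s^j,p_t^j\rangle=\exp\big(-|x_s-x_t|^2/\sigma_j^2\big).
$$

Apply Theorem 2 to $p_1^j,\dots,p_n^j$ with accuracy $\delta^2/4$. Squared distances change by at most $\delta^2$, so distances change by at most $\delta$. Lemma 2 then gives, online, vectors $f_t^j\in\mathbb R^{m_0}$ with

$$
|f_s^j-f_t^j|\le5|p_s^j-p_t^j|,\qquad \big|\,|f_s^j-f_t^j|-|p_s^j-p_t^j|\,\big|\le7\delta. \tag{18}
$$

The dimension $m_0$ does not depend on $j$. Output the vector $y_t\in(\mathbb R^{m_0})^P$ whose $i$-th block is

$$
\beta\sum_{j\equiv i\ (\mathrm{mod}\ P)}\sigma_j^\alpha\,(f_t^j-f_1^j).
$$

Fix $s,t$ and put $d=|x_s-x_t|$. If $d=0$, then (18) gives $f_s^j=f_t^j$ for all $j$. Otherwise put $a=\ln d$. Then

$$
\sigma_j^\alpha|p_s^j-p_t^j|=d^\alpha\sqrt{\chi(jh-a)} .
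$$

With (18), this shows in particular that the series defining the outputs converge absolutely.

We estimate $|y_s-y_t|/d^\alpha$ in three moves.

1. Delete the terms with $j\notin J(a)$. This changes the ratio by at most $5\beta\sum_{j\notin J(a)}\sqrt{\chi(jh-a)}$, and it leaves exactly one term in each block.
2. In the remaining terms, replace $|f_s^j-f_t^j|$ by $|p_s^j-p_t^j|$. Since $\sigma_j\le de^{Ph}$ for $j\in J(a)$, the change is at most $7\delta\beta\sqrt P\,e^{Ph}$. The result is $\beta\big(\sum_{j\in J(a)}\chi(jh-a)\big)^{1/2}$.
3. Extend this sum to all $j\in\mathbb Z$. The change is at most $\beta\sum_{j\notin J(a)}\sqrt{\chi(jh-a)}$.

By (17), the total change is at most $2\varepsilon/3$. By (16), the final quantity is within $\varepsilon/3$ of 1. The dimension is $Pm_0\le(\log n)^{C_{\alpha,\varepsilon}}$. ∎

For example, take $\alpha=1/2$. Then $|y_s-y_t|^2$ estimates $|x_s-x_t|$ within a factor $1\pm3\varepsilon$, using only the two published vectors. A nearest neighbour among the images is consequently an approximate nearest neighbour among the inputs, however the inputs were chosen.

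## 4. Conclusion

We have shown that Euclidean data can be reduced to polylogarithmic dimension online, against an adversary who sees every output. Three results were proved. (1) Memoryless maps need linear dimension. (2) With memory, a deterministic rule preserves all inner products in the unit ball within any fixed $\varepsilon$ in polylogarithmic dimension. (3) The same holds with relative error for every fixed power $\alpha<1$ of the pairwise distances.

Two questions remain. We do not know whether Theorem 3 holds at $\alpha=1$. We also do not know whether the dimension in Theorem 2 can be lowered to the $O(\varepsilon^{-2}\log n)$ that suffices without adaptivity.
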